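# Sobolev Sensitivity of Strongly Monotone Composite Variational Inequalities with Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

All solutions $x$ of a variational inequality defined by a map $x\mapsto q+EG(E^Tx)$, with $G$ strongly monotone, share the vector $v=E^Tx$. Pang and Sun computed the directional derivatives of this invariant under linear constraints and asked what happens under nonlinear convex and semidefinite constraints. We determine the exact regularity of $v$. Let $q$ move along a line while the feasible set runs through the parallel sections of a convex set. On every open interval of solvability, with no constraint qualification and no smoothness, $v$ is locally absolutely continuous with a locally square-integrable derivative. Conversely, every such curve on a compact interval arises in this way. On a compact convex set or a closed convex cone, directional differentiability for all data holds only in the polyhedral case. For sufficiently smooth convex inequality or semidefinite constraints, with smooth data and a locally bounded choice of Karush-Kuhn-Tucker (KKT) pairs, the derivative is obtained at almost every point of a given path by differentiating the KKT system at any KKT pair, even if that system is singular. We apply the results to support vector machines with moving data, and extend the regularity theorem to strongly stable local minimizers of nonconvex programs.

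## 1 Introduction

The differential sensitivity theory of nonlinear programs and variational inequalities (VIs) rests mainly on two kinds of hypotheses; see [5, 10]. One is that the solution is isolated and satisfies a second-order condition. The other is that the constraints are polyhedral. Pang and Sun [18] used the latter to treat non-isolated solutions. For the VI defined on a polyhedron $\{x:Ax\le b\}$ by a strongly monotone composite map $q+EG(E^Tx)$, they studied the invariant $v(q,b)=E^Tx$. They established its local Lipschitz continuity and obtained its directional derivatives from an affine VI. Their paper ends by asking for a first-order theory under nonlinear convex constraints, and under semidefinite constraints without strong regularity.

Outside the polyhedral case, the general estimate available is Hölder continuity with exponent $1/2$, even when $E=I$ and the solution is unique [9, 12, 17, 25]. Such an estimate does not imply differentiability at a single point, or that the solution path has finite length. Lipschitz continuity can fail, by an example of Robinson [20]. Derivatives have been obtained under second-order and constant rank conditions [5, 19, 22], and from Lipschitz continuity combined with second-order epi-differentiability [8].

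The present paper answers the question of [18] in three parts.

First, we identify the class of solution paths. If the data move affinely and the VI is solvable on an open interval, then $v$ belongs locally to the Sobolev space $H^1$. Every $H^1$ curve on a compact interval occurs (Theorem 4). The result holds in Hilbert spaces, for arbitrary convex constraints, and it has a version for several parameters (Theorem 5).

Second, exceptional parameter values cannot be avoided. On every non-polyhedral compact convex set or closed convex cone in $\mathbb R^n$, some convex quadratic program has an invariant with an infinite directional derivative (Theorem 7).

Third, we compute the derivative. Suppose that KKT pairs can be chosen locally bounded. Suppose also that either the constraints are convex inequalities with locally Lipschitz second derivatives, $q$ is $C^2$ and $G$ is $C^1$, or the constraints are convex semidefinite ones and all data are $C^\infty$. Then for almost every parameter value and *every* KKT pair, the differentiated KKT system is consistent, and *each* of its solutions yields the derivative of $v$ (Theorem 11). Integration recovers $v$ exactly. No uniqueness, nondegeneracy, strict complementarity or second-order condition is imposed.

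A further motivation is the practice of tuning parameters by differentiating optimality conditions [1, 7]. The nonsmooth justification of this practice in [4] assumes invertible generalized Jacobians. The formulas of [24] allow non-unique solutions, but they concern perturbations in the range of $E$ and hold outside a null set of the whole data space. A prescribed path may lie entirely in such a set, whereas Theorem 11 applies to each path. Section 4 treats the support vector machine. Section 5 proves $H^1$ regularity for the strongly stable local minimizers of Kojima [15].

Several ingredients are borrowed. Lemma 3 is a form of F. Riesz's criterion for $H^1$. Deriving $H^1$ bounds from convexity and duality is a known technique for the spatial regularity of variational problems [21]. Baes, Diehl and Necoara [3] showed that every continuous map on a compact convex set solves a parametric convex program; our converse shows what remains when the objective is strongly convex in the output. The other classical tools are credited where they are used.

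## 2 Arbitrary Convex Constraints

Let $X$ and $V$ be real Hilbert spaces, and let $E:V\to X$ be a bounded linear map with adjoint $E^T$. Let $G:V\to V$ satisfy
$$\langle u-u',G(u)-G(u')\rangle\ \ge\ \varsigma\|u-u'\|^2,\qquad \forall\,u,u'\in V,$$
for some $\varsigma>0$. Continuity of $G$ is not assumed in this section. Given $q\in X$, a linear map $Q:\mathbb R^k\to X$ and a convex set $\mathcal K\subseteq X\times\mathbb R^k$, put $K(p)\triangleq\{x:(x,p)\in\mathcal K\}$. The problem VI$(p)$ is to find $x\in K(p)$ such that
$$\langle y-x,\ q+Qp+EG(E^Tx)\rangle\ \ge\ 0,\qquad\forall\,y\in K(p).\tag{1}$$
Adding the inequalities for two solutions shows that they have the same image under $E^T$. We denote this image by $v(p)$ and call it the *invariant*.

When $k=1$, we write $\tau$ for $p$ and $\tau q'$ for $Qp$. The model case is
$$K(\tau)=\{x:\ b+\tau b'-g(x)\in\mathcal C\},\tag{2}$$
where $\mathcal C$ is a closed convex cone and $g$ is convex with respect to the order defined by $\mathcal C$.

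A dot denotes differentiation in $\tau$. For a compact interval $J$, the space $H^1(J;V)$ consists of the absolutely continuous curves $v:J\to V$ with $\int_J\|\dot v\|^2<\infty$. Recall that an absolutely continuous curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative [6, Appendix].

**Example 1.** Minimize $\frac12(x_1-1)^2-\tau x_2$ over the unit disc, so that $v=x_1$. For small $\tau$, the solution is $(\cos t,\sin t)$ with $(1-\cos t)\sin t=\tau\cos t$. Hence $1-v(\tau)\sim(\tau^2/2)^{1/3}$. The one-sided derivatives at $0$ are infinite, but $\dot v$ has order $|\tau|^{-1/3}$ and is square integrable. □

The next lemma shows that the increments of $v$ are always controlled by a monotone map. Its proof uses a multiplier for the parameter alone, which exists even when the constraints have none.

**Lemma 2.** Suppose that VI$(p)$ is solvable for all $p$ in an open set $P\subseteq\mathbb R^k$. Then there is a map $\Theta:P\to\mathbb R^k$ such that
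$$\varsigma\|v(p')-v(p)\|^2\ \le\ (p'-p)^T(\Theta(p')-\Theta(p)),\qquad\forall\,p,p'\in P.\tag{3}$$

**Proof.** For each $p\in P$, choose a solution $x(p)$ and put $F(p)\triangleq q+Qp+EG(v(p))$. The function
$$r\ \mapsto\ \inf\{\langle y-x(p),F(p)\rangle:\ y\in K(r)\}$$
is convex on $\mathbb R^k$, is less than $+\infty$ on $P$, and vanishes at $p$. Since it is finite at an interior point of its domain, it is proper and has a subgradient $\mu(p)$ at that point. Thus
$$\langle y-x(p),F(p)\rangle\ \ge\ \mu(p)^T(r-p),\qquad\forall\,(y,r)\in\mathcal K.\tag{4}$$
Take $(y,r)=(x(p'),p')$ and add the inequality with $p$ and $p'$ exchanged. This gives
$$\langle x(p')-x(p),F(p')-F(p)\rangle\ \le\ (\mu(p')-\mu(p))^T(p'-p).$$
The left side is at least $\langle x(p')-x(p),Q(p'-p)\rangle+\varsigma\|v(p')-v(p)\|^2$. Hence (3) holds with $\Theta(p)\triangleq\mu(p)-Q^Tx(p)$. □

Bounding $\Theta$ in (3) gives the usual Hölder exponent $1/2$. The improvement comes from summing the increments of $\Theta$, which telescope.

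**Lemma 3.** Let $J=[\tau_0,\tau_1]$. Suppose that $v:J\to V$ and $\Theta:J\to\mathbb R$ satisfy (3) on $J$. Then $v\in H^1(J;V)$ and
$$\varsigma\int_{\tau_0}^{\tau_1}\|\dot v(\tau)\|^2\,d\tau\ \le\ \Theta(\tau_1)-\Theta(\tau_0).\tag{5}$$

**Proof.** By (3), $\Theta$ is nondecreasing. For non-overlapping intervals $[a_i,b_i]\subseteq J$, the Cauchy-Schwarz inequality gives
$$\sqrt\varsigma\,\sum_i\|v(b_i)-v(a_i)\|\ \le\ \Big(\sum_i(b_i-a_i)\Big)^{1/2}\big(\Theta(\tau_1)-\Theta(\tau_0)\big)^{1/2}.$$
So $v$ is absolutely continuous. Wherever $v$ and $\Theta$ are both differentiable, (3) yields $\varsigma\|\dot v\|^2\le\dot\Theta$. Finally, $\int_J\dot\Theta\le\Theta(\tau_1)-\Theta(\tau_0)$ because $\Theta$ is nondecreasing. □

We can now state the main result of this section.

**Theorem 4.** Let $k=1$.

(a) If VI$(\tau)$ is solvable for all $\tau$ in an open interval $I$, then $v\in H^1(J;V)$ for every compact interval $J\subset I$. In particular, $v$ is differentiable almost everywhere, and
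$$v(\tau_1)=v(\tau_0)+\int_{\tau_0}^{\tau_1}\dot v(\tau)\,d\tau,\qquad\forall\,\tau_0,\tau_1\in I.\tag{6}$$

(b) Conversely, every $v\in H^1([0,1];V)$ is the restriction to $[0,1]$ of the invariant of a problem as in (a), with $G$ the identity and with compact feasible sets. One can arrange either that the feasible set is fixed or that $q'=0$.

**Proof.** Part (a) follows from Lemmas 2 and 3.

For (b), extend $v$ to $\mathbb R$ by constants. Let $M(s)$ be the supremum of the averages of $\|\dot v\|$ over the compact intervals containing $s$. By the Hardy-Littlewood maximal theorem [23], $M\in L^2(\mathbb R)$. Let $\varphi$ be a $C^1$ function with $\dot\varphi(\tau)=\int_0^\tau M^2$. For $s$ between $\tau$ and $\sigma\ne\tau$, we have $M(s)\ge\|v(\sigma)-v(\tau)\|/|\sigma-\tau|$. Therefore
$$\varphi(\sigma)-\varphi(\tau)-\dot\varphi(\tau)(\sigma-\tau)=\int_\tau^\sigma(\sigma-s)M(s)^2ds\ \ge\ \tfrac12\|v(\sigma)-v(\tau)\|^2.\tag{7}$$

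Let $K\subset V\times\mathbb R^2$ be the closed convex hull of the compact curve
$$x(\sigma)\triangleq\Big(v(\sigma),\ \ \sigma\dot\varphi(\sigma)-\varphi(\sigma)-\tfrac12\|v(\sigma)\|^2,\ \ -\dot\varphi(\sigma)\Big),\qquad\sigma\in[-1,2].$$
The set $K$ is compact. For $\tau\in(-1,2)$, consider minimizing $\frac12\|u\|^2+s+\tau t$ over $(u,s,t)\in K$. Its optimality condition has the form (1), with $E^T(u,s,t)=u$. The gradient of the objective at $x(\tau)$ is $(v(\tau),1,\tau)$, and
$$\langle x(\sigma)-x(\tau),(v(\tau),1,\tau)\rangle=\varphi(\tau)-\varphi(\sigma)-\dot\varphi(\sigma)(\tau-\sigma)-\tfrac12\|v(\sigma)-v(\tau)\|^2.$$
This is nonnegative by (7) with $\sigma$ and $\tau$ exchanged. So $x(\tau)$ is a solution, and the invariant is $v(\tau)$.

To obtain $q'=0$, let $\mathcal K$ be the closed convex hull of the points
$$\big(v(\sigma),\ \varphi(\sigma)-\tfrac12\|v(\sigma)\|^2,\ \sigma\big),\qquad\sigma\in[-1,2],$$
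and minimize $\frac12\|u\|^2+s$ subject to $(u,s,\tau)\in\mathcal K$. By (7), the linear function $(u,s,r)\mapsto\langle v(\tau),u\rangle+s-\dot\varphi(\tau)r$ attains its minimum over $\mathcal K$ at the point with $\sigma=\tau$. Restricting this statement to $r=\tau$ gives (1). □

In the model case (2), a Lagrange multiplier $\lambda(\tau)$ provides the choice $\mu(\tau)=-\langle b',\lambda(\tau)\rangle$ in (4). Suppose that the VI is solvable on $[0,1]$ and has multipliers at the two endpoints. Then (3) holds on $[0,1]$, and (5) becomes
$$\varsigma\int_0^1\|\dot v\|^2d\tau\ \le\ \langle q',x(0)-x(1)\rangle+\langle b',\lambda(0)-\lambda(1)\rangle.$$
Thus the mean-square sensitivity along a segment is bounded in terms of the solutions and multipliers at its two ends. The geometry of the constraints does not otherwise enter.

### 2.1 Several parameters

With several parameters, inequality (3) itself characterizes the invariants, and it controls every minor of the Jacobian matrix $Jv$. Let $\mathbb B$ denote the closed unit ball of $\mathbb R^k$.

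**Theorem 5.** Let $P\subseteq\mathbb R^k$ be open and let $v:P\to\mathbb R^\ell$.

(a) The map $v$ is the invariant of some problem (1) that is solvable on $P$ if and only if (3) holds for some $\varsigma>0$ and some $\Theta:P\to\mathbb R^k$.

(b) In that case, $v$ is Fréchet differentiable almost everywhere and belongs to $H^1_{\rm loc}(P)$. For every compact $B\subset P$, the number $R\triangleq\sup_B\|\Theta\|$ is finite and
$$\int_B\det\big(I+\varsigma\,Jv(p)^TJv(p)\big)\,dp\ \le\ \operatorname{vol}(B+R\,\mathbb B).\tag{8}$$
In particular, all minors of $Jv$ are locally square integrable.

**Proof.** (a) Necessity is Lemma 2. For sufficiency, rescale $\Theta$ so that $\varsigma=1/2$. Let $\mathcal K$ be the closed convex hull of the points
$$\big(v(r),\ \ r^T\Theta(r)-\tfrac12\|v(r)\|^2,\ \ \Theta(r),\ \ r\big),\qquad r\in P.$$
Consider minimizing $\frac12\|u\|^2+s-p^Tt$ subject to $(u,s,t,p)\in\mathcal K$. At the point indexed by $r$, the linear function $v(p)^Tu+s-p^Tt-\Theta(p)^Tr$ equals
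$$(r-p)^T(\Theta(r)-\Theta(p))-\tfrac12\|v(r)-v(p)\|^2$$
plus a term independent of $r$. By (3), its minimum over $\mathcal K$ is attained at the point indexed by $p$. Restriction to the section $r=p$ gives (1).

(b) The map $\Theta$ is monotone on the open set $P$. It is therefore locally bounded, and it is differentiable almost everywhere by Mignot's theorem [16]; see also [2]. By (3), $v$ is continuous, and $\|v(p')-v(p)\|=O(\|p'-p\|)$ at each point $p$ where $\Theta$ is differentiable. Stepanov's theorem [11] then shows that $v$ is differentiable almost everywhere.

Where both maps are differentiable, (3) gives $\varsigma Jv^TJv\preceq\frac12(J\Theta+J\Theta^T)$. Adding a skew-symmetric matrix to a symmetric positive definite matrix does not decrease the determinant. Hence
$$\det(I+\varsigma Jv^TJv)\ \le\ \det(I+J\Theta).$$
The map $p\mapsto p+\Theta(p)$ is injective and sends $B$ into $B+R\,\mathbb B$. The area formula [11], applied on the set where this map is differentiable, yields (8).

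By the Cauchy-Binet formula, the integrand in (8) is a positively weighted sum of the squares of all minors of $Jv$. Finally, Lemma 3 shows that $v$ is absolutely continuous on every segment in $P$, so $Jv$ is its weak derivative. □

### 2.2 Necessity of polyhedrality

We next show that the behavior in Example 1 occurs on every non-polyhedral compact convex set or closed convex cone. For a convex set $K\subseteq\mathbb R^n$ and $x\in K$, let
$$\mathcal R_K(x)\triangleq\{t(y-x):\ t\ge0,\ y\in K\}$$
be the cone of feasible directions. The following fact goes back to Klee [14]; we include a proof.

**Lemma 6.** Let $K\subseteq\mathbb R^n$ be a nonempty compact convex set or a closed convex cone. If $\mathcal R_K(x)$ is closed for every $x\in K$, then $K$ is polyhedral.

**Proof.** We use induction on the dimension, treating cones first in each dimension. A closed convex cone that is not a subspace is the sum of its lineality space and the cone over a compact affine section of lower dimension. Affine sections inherit the hypothesis. So this section is a polytope, and the cone is polyhedral.

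Now let $K$ be compact, let $x\in K$, and put $\mathcal R\triangleq\mathcal R_K(x)$. Each ray of $\mathcal R$ contains a vector $d\neq0$ with $x+2d\in K$. For such a vector,
$$\mathcal R_{\mathcal R}(d)=\mathcal R+\mathbb Rd=\mathcal R_K(x+d),$$
which is closed. By the case of cones, $\mathcal R$ is polyhedral, so it is generated by finitely many vectors $y^i-x$ with $y^i\in K$. Consequently $K$ coincides with $x+\mathcal R$ near $x$, and some neighborhood of $x$ contains no extreme point of $K$ other than possibly $x$. By compactness, $K$ has finitely many extreme points. □

**Theorem 7.** Let $K\subseteq\mathbb R^n$ be a nonempty compact convex set or a closed convex cone. The following statements are equivalent.

(a) $K$ is polyhedral.

(b) Whenever $G$ is a positive definite matrix and the VI defined on $K$ by $q+\tau q'+EGE^Tx$ is solvable for all small $\tau\ge0$, its invariant has a finite right derivative at $\tau=0$.

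If (a) fails, then there are data with $G=I$ for which $\|v(\tau)-v(0)\|/\tau\to\infty$ as $\tau\downarrow0$.

**Proof.** If (a) holds, then $v$ is piecewise linear; see [18, Theorem 4] and the remark following it. Hence (b) holds.

Suppose that (a) fails. By Lemma 6, there are $\bar x\in K$ and a unit vector $d$ that lies in the closure of $\mathcal R_K(\bar x)$ but not in $\mathcal R_K(\bar x)$. Put $E\triangleq I-dd^T$ and consider
$$\underset{x\in K}{\text{minimize}}\quad\tfrac12\|E(x-\bar x)\|^2-\tau\,d^T(x-\bar x).$$
For $\tau=0$, the point $\bar x$ is a solution. For $\tau>0$, the recession directions of the objective are the nonnegative multiples of $d$. Since $d$ is not a recession direction of $K$, a solution $x^\tau$ exists. Write
$$x^\tau-\bar x=\delta_\tau d+\tau u^\tau,\qquad d^Tu^\tau=0,$$
so that $u^\tau=(v(\tau)-v(0))/\tau$. The optimality condition $(u^\tau-d)^T(y-x^\tau)\ge0$ can be written as
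$$(u^\tau-d)^T(y-\bar x)\ \ge\ \tau\|u^\tau\|^2-\delta_\tau,\qquad\forall\,y\in K.\tag{9}$$

Assume that $u^\tau\to u$ along a sequence $\tau\downarrow0$. If $\delta_\tau\ge\delta>0$ along a subsequence, then the points $\bar x+(\delta/\delta_\tau)(x^\tau-\bar x)$ of $K$ converge to $\bar x+\delta d$, contrary to the choice of $d$. So $\limsup\delta_\tau\le0$, and (9) gives $(u-d)^T(y-\bar x)\ge0$ for all $y\in K$. Thus $u-d$ has a nonnegative inner product with every vector in the closure of $\mathcal R_K(\bar x)$. But $(u-d)^Td=-1$. This contradiction proves that $\|u^\tau\|\to\infty$. □

## 3 Nonlinear and Semidefinite Constraints

We now work in finite dimensions and allow the data to depend nonlinearly on $\tau$ in an open interval $I$. Let $\mathcal C$ be either $\mathbb R^m_+$ or the cone $\mathcal S^m_+$ of symmetric positive semidefinite matrices. Let $E$ be an $n\times\ell$ matrix. Consider the VI defined by the map $q(\tau)+EG(E^Tx,\tau)$ on the set
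$$K(\tau)\triangleq\{x:-g(x,\tau)\in\mathcal C\},\qquad\text{where}\quad g(x,\tau)=g_0(x)+h(E^Tx,\tau).$$
This form includes right-hand side perturbations, and it places no restriction on $g$ when $E=I$. The KKT system is
$$\begin{aligned}&0=\Phi(x,\lambda,\tau)\triangleq q(\tau)+EG(E^Tx,\tau)+\nabla_x\langle\lambda,g(x,\tau)\rangle,\\&\mathcal C\ni s\triangleq-g(x,\tau)\ \perp\ \lambda\in\mathcal C.\end{aligned}\tag{10}$$
We call a solution $\omega=(x,\lambda,\tau)$ of (10) a *KKT triple*. Two assumptions are used in this section.

**(A)** The maps $q$, $g_0$ and $h$ are $C^2$, and $G$ is $C^1$. Each $G(\bullet,\tau)$ is strongly monotone with modulus $\varsigma>0$. The function $\langle\lambda,g(\bullet,\tau)\rangle$ is convex for all $\lambda\in\mathcal C$ and $\tau\in I$.

**(B)** For every compact $J\subset I$, some bounded set contains a KKT pair $(x,\lambda)$ for each $\tau\in J$.

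Under (A), condition (B) holds if every $K(\tau)$ has a Slater point and satisfies the recession condition $K(\tau)_\infty\cap\ker E^T=\{0\}$ used in [18]. To see this, let $x^0$ be a Slater point at $\tau_0$. There is $\kappa>0$ such that $\|E^T(x-x^0)\|\ge\kappa\|x-x^0\|$ for all $\tau$ near $\tau_0$ and all $x\in K(\tau)$ of large norm. Otherwise, normalized differences would accumulate at a nonzero vector of $K(\tau_0)_\infty\cap\ker E^T$. For such $x$, strong monotonicity gives $(x-x^0)^T(q+EG)>0$. Solutions therefore exist [10, Section 2.2] and are uniformly bounded. Multipliers exist by Slater's condition, and they are bounded because $\langle\lambda,-g(x^0,\tau)\rangle\le(x^0-x)^T(q+EG)$.

For a KKT triple $\omega$ with $v=E^Tx$, define
$$\Theta(\omega)\triangleq\langle\lambda,\partial_\tau h(v,\tau)\rangle-\dot q(\tau)^Tx.$$

**Lemma 8.** Assume (A). For every compact set of KKT triples, there is a constant $c$ such that any two triples $\omega,\omega'$ in the set satisfy
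$$\varsigma\|v'-v\|^2\ \le\ 2(\tau'-\tau)\big(\Theta(\omega')-\Theta(\omega)\big)+c\,(\tau'-\tau)^2.$$

**Proof.** Put $\delta\triangleq\tau'-\tau$ and $\rho\triangleq|\delta|(|\delta|+\|v'-v\|)$. Let $F\triangleq q(\tau)+EG(v,\tau)$, and define $F'$ likewise. By (10), convexity, and the inequality $\langle\lambda,g(x',\tau')\rangle\le0$,
$$(x'-x)^TF\ \ge\ -\langle\lambda,g(x',\tau)\rangle\ \ge\ \langle\lambda,h(v',\tau')-h(v',\tau)\rangle=\delta\langle\lambda,\partial_\tau h(v,\tau)\rangle+O(\rho).$$
Exchanging the two triples and adding gives
$$(x'-x)^T(F'-F)\ \le\ \delta\big[\langle\lambda',\partial_\tau h(v',\tau')\rangle-\langle\lambda,\partial_\tau h(v,\tau)\rangle\big]+O(\rho).$$
On the other hand, (A) implies
$$(x'-x)^T(F'-F)\ \ge\ \delta\big[\dot q(\tau')^Tx'-\dot q(\tau)^Tx\big]+\varsigma\|v'-v\|^2+O(\rho).$$
Hence $\varsigma\|v'-v\|^2\le\delta(\Theta(\omega')-\Theta(\omega))+O(\rho)$, uniformly on the compact set. By Young's inequality, the last term is at most $\frac\varsigma2\|v'-v\|^2+\frac c2\delta^2$ for a suitable $c$. □

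**Theorem 9.** Under (A) and (B), $v\in H^1(J;\mathbb R^\ell)$ for every compact interval $J\subset I$.

**Proof.** Choose a bounded family of KKT triples $\omega(\tau)$, $\tau\in J$. Apply Lemma 8 to its closure, and then Lemma 3 to the function $2\Theta(\omega(\tau))+c\tau$. □

### 3.1 Computing the derivative

At a KKT triple, formal differentiation of (10) leads to the following linear system in $(\dot x,\dot\lambda,\dot s)$:
$$\begin{aligned}&J_x\Phi\,\dot x+J_\lambda\Phi\,\dot\lambda+\partial_\tau\Phi=0,&&\dot s=-J_xg\,\dot x-\partial_\tau g,\\&\dot s\,\lambda+s\,\dot\lambda=0,&&U^T\dot\lambda\,U=0.\end{aligned}\tag{11}$$
Here the dots only name the unknowns; no differentiability of $x$ or $\lambda$ is asserted. When $\mathcal C=\mathcal S^m_+$, the products are matrix products, and the columns of $U$ form a basis of $\ker s\cap\ker\lambda$. When $\mathcal C=\mathbb R^m_+$, the second line is read componentwise. It then says that $\dot s_i=0$ if $\lambda_i>0$, and $\dot\lambda_i=0$ if $\lambda_i=0$.

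System (11) can be singular for every $\tau$. It can also be inconsistent, as it is at $\tau=0$ in Example 1. In the semidefinite case, we obtain consistency from the following consequence of the Morse-Sard theorem.

**Lemma 10.** Let $\Psi:\mathbb R^a\times I\to\mathbb R^b$ be $C^\infty$. For almost every $\tau$, every $z$ with $\Psi(z,\tau)=0$ satisfies $\partial_\tau\Psi(z,\tau)\in\operatorname{range}J_z\Psi(z,\tau)$.

**Proof.** Put $H(z,\eta,\tau)\triangleq\eta^T\Psi(z,\tau)$. The set $\Sigma\triangleq\{H=0,\ \partial_\tau H\ne0\}$ is a smooth hypersurface. Suppose that the conclusion fails at $(z,\tau)$. Choose $\eta$ orthogonal to the range of $J_z\Psi$ with $\eta^T\partial_\tau\Psi\neq0$. Then $(z,\eta,\tau)\in\Sigma$, and both $\nabla_zH$ and $\nabla_\eta H$ vanish there. So $\tau$ is a critical value of the last coordinate function on $\Sigma$. The critical values of a $C^\infty$ function form a null set [11]. □

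For scalar inequalities, monotonicity takes the place of this lemma, and the smoothness required does not grow with the dimension.

**Theorem 11.** Assume (A), (B), and one of the following conditions:

(i) $\mathcal C=\mathbb R^m_+$, and the second derivatives of $g$ are locally Lipschitz;

(ii) $\mathcal C=\mathcal S^m_+$, and $q$, $G$ and $g$ are $C^\infty$.

Then there is a null set $\mathcal N\subset I$ with the following property. For every $\tau\notin\mathcal N$ and every KKT pair at $\tau$, system (11) has a solution, and each of its solutions satisfies
$$E^T\dot x=\dot v(\tau).$$
Consequently, (6) holds with $\dot v(\tau)$ computed from any KKT pair and any solution of (11).

**Proof.** We first remove null sets so as to secure three properties at each remaining $\tau$.

(P1) The derivative $\dot v(\tau)$ exists. This holds almost everywhere by Theorem 9.

(P2) If KKT triples $\omega^j=(x^j,\lambda^j,\tau_j)$ converge to a KKT triple $\omega$ at $\tau$, then $\Theta(\omega^j)-\Theta(\omega)=O(|\tau_j-\tau|)$. To obtain this, exhaust the KKT triples by countably many compact sets, defined by bounds on $x$ and $\lambda$ and by compact subintervals of $I$. On each such set, Lemma 8 shows that the pairs $(\tau,2\Theta(\omega)+c\tau)$ form a monotone subset of $\mathbb R^2$. A maximal monotone extension of this subset is single-valued and differentiable at almost every point of its domain.

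(P3) Every KKT triple at $\tau$ is a limit of KKT triples $\omega^j$ with $\tau_j>\tau$. In case (i), they can be chosen so that $\lambda^j$ and $\lambda$ have the same support. To obtain this, let $Z$ be the set of all KKT triples in case (ii), and the set of those with a given support in case (i). If $\omega\in Z$ is not such a limit within $Z$, then $\tau$ is the maximum of the last coordinate on the intersection of $Z$ with a ball of rational center and radius. There are only countably many such maxima.

Fix a remaining $\tau$, a KKT triple $\omega=(x,\lambda,\tau)$, and a sequence as in (P3). Put $\delta_j\triangleq\tau_j-\tau$ and $s^j\triangleq-g(x^j,\tau_j)$. Let $\hat x\in\mathbb R^n$ and $\hat\lambda\in\mathcal C$ be arbitrary. The gradient inequalities for $\langle\hat\lambda,g(\bullet,\tau_j)\rangle$ at $\hat x$ and for $\langle\lambda^j,g(\bullet,\tau_j)\rangle$ at $x^j$, together with $\Phi(\omega^j)=0$, give
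$$\varsigma\|E^T(\hat x-x^j)\|^2\ \le\ (\hat x-x^j)^T\Phi(\hat x,\hat\lambda,\tau_j)+\langle\hat\lambda-\lambda^j,\,-g(\hat x,\tau_j)-s^j\rangle.\tag{12}$$

*Case (i).* Let $\alpha$ be the support of $\lambda$, and set all multipliers outside $\alpha$ equal to zero. Write $z\triangleq(x,\lambda_\alpha)$ and $\Gamma(z,\tau)\triangleq(\Phi,-g_\alpha)$. Let $D\triangleq J_z\Gamma$ and $d\triangleq\partial_\tau\Gamma$, both evaluated at $\omega$. Then (11) is equivalent to $D\dot z+d=0$. The matrix $D$ is positive semidefinite, so $\ker D=\ker D^T$, and the range of $D$ is $(\ker D)^\perp$.

For any fixed vector $\xi=(\xi_x,\xi_\lambda)$, the smoothness assumptions give
$$\Gamma(z+\delta_j\xi,\tau_j)=\delta_j(D\xi+d)+\big(E\,o(\delta_j),\,0\big)+O(\delta_j^2).$$
For large $j$, the multiplier part of $z+\delta_j\xi$ is nonnegative, so we may insert this point in (12). Since $\lambda^j$ has support $\alpha$, we have $s^j_\alpha=0$, and the right side of (12) equals
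$$(z+\delta_j\xi-z^j)^T\,\Gamma(z+\delta_j\xi,\tau_j).$$
The first factor tends to zero. By (P1), the image of its $x$-part under $E^T$ is $O(\delta_j)$. Both remainder terms therefore contribute $o(\delta_j^2)$. Dividing by $\delta_j^2$ and putting $\zeta^j\triangleq(z^j-z)/\delta_j$, we obtain
$$\varsigma\|E^T\xi_x-\dot v(\tau)\|^2\ \le\ (D\xi+d)^T(\xi-\zeta^j)+o(1).\tag{13}$$

The sequence $\{\zeta^j\}$ may be unbounded, but $\{d^T\zeta^j\}$ is bounded. Indeed, $\partial_\tau\Phi-\dot q$ lies in the range of $E$, so (P1) and (P2) give
$$\begin{aligned}d^T(z^j-z)&=\dot q(\tau)^T(x^j-x)-\partial_\tau h(v,\tau)^T(\lambda^j-\lambda)+O(\delta_j)\\&=\Theta(\omega)-\Theta(\omega^j)+O(\delta_j)\ =\ O(\delta_j).\end{aligned}$$
For $\xi\in\ker D$, inequality (13) yields $d^T\xi\ge\liminf_jd^T\zeta^j$. This lower bound is finite and independent of $\xi$. A linear function that is bounded below on a subspace vanishes there, so $d\in(\ker D)^\perp$. Thus (11) is solvable. If $\xi$ is any solution of $D\xi+d=0$, then (13) gives $E^T\xi_x=\dot v(\tau)$.

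*Case (ii).* For $m\times m$ matrices $R$ and $W$, define
$$\Psi(x,R,W,\tau)\triangleq\big(\Phi(x,WW^T,\tau),\ \ g(x,\tau)+RR^T,\ \ R^TW\big).$$
We also include in $\mathcal N$ the null set that Lemma 10 assigns to $\Psi$. At $R=s^{1/2}$ and $W=\lambda^{1/2}$, we have $\Psi=0$. By that lemma, there is $(\dot x,\dot R,\dot W)$ such that
$$\Psi(x+\delta\dot x,\ R+\delta\dot R,\ W+\delta\dot W,\ \tau+\delta)=O(\delta^2).\tag{14}$$
Put $\dot s\triangleq\dot RR^T+R\dot R^T$ and $\dot\lambda\triangleq\dot WW^T+W\dot W^T$. The first line of (11) follows from (14). The second line holds because
$$\dot s\lambda+s\dot\lambda=R(\dot R^TW+R^T\dot W)W^T=0\qquad\text{and}\qquad U^TW=0.$$
So (11) is solvable.

Now put
$$\hat x\triangleq x+\delta_j\dot x,\qquad\hat s\triangleq(R+\delta_j\dot R)(R+\delta_j\dot R)^T,\qquad\hat\lambda\triangleq(W+\delta_j\dot W)(W+\delta_j\dot W)^T.$$
By (14), we have $\Phi(\hat x,\hat\lambda,\tau_j)=O(\delta_j^2)$, $-g(\hat x,\tau_j)=\hat s+O(\delta_j^2)$, and $\langle\hat\lambda,\hat s\rangle=O(\delta_j^4)$. Since $\hat\lambda,\hat s,\lambda^j,s^j$ are positive semidefinite and $\langle\lambda^j,s^j\rangle=0$,
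$$\langle\hat\lambda-\lambda^j,\hat s-s^j\rangle\ \le\ \langle\hat\lambda,\hat s\rangle.$$
Also, $\hat x-x^j$ and $\hat\lambda-\lambda^j$ tend to zero. The right side of (12) is therefore $o(\delta_j^2)$, and $E^T\dot x=\dot v(\tau)$.

It remains to show that all solutions of (11) give the same $E^T\dot x$. Let $(\xi,\eta,\sigma)$ be the difference of two solutions. The first line of (11) and (A) give
$$\varsigma\|E^T\xi\|^2\ \le\ \xi^TJ_x\Phi\,\xi=\langle\eta,\sigma\rangle.$$
Choose an orthonormal basis in which $s=\operatorname{diag}(s_1,0,0)$ and $\lambda=\operatorname{diag}(0,0,\lambda_3)$, with positive definite blocks $s_1$ and $\lambda_3$. Empty blocks are allowed. The second line of (11) says that
$$\eta_{11}=0,\quad\eta_{12}=0,\quad\eta_{22}=0,\quad\sigma_{23}=0,\quad\sigma_{33}=0,\quad\eta_{13}=-s_1^{-1}\sigma_{13}\lambda_3.$$
Hence $\langle\eta,\sigma\rangle=-2\operatorname{tr}(\sigma_{13}^Ts_1^{-1}\sigma_{13}\lambda_3)\le0$, and so $E^T\xi=0$. □

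In particular, for almost every $\tau$, a least-squares solution of (11) solves that system exactly and gives the true derivative of the invariant.

## 4 An Application: Support Vector Machine with Moving Data

Consider the support vector regression problem
$$\underset{w,\,b}{\text{minimize}}\quad C\sum_{i=1}^N\max\{|w^Ta^i+b-y_i|-\varepsilon,\,0\}+\tfrac12w^Tw.\tag{15}$$
In [18], only $C$ and $\varepsilon$ vary, and the unique optimal $w$ is then piecewise linear. We let the features $a^i$ and the labels $y_i$ depend on $\tau$ as well. This covers feature scaling. It also covers kernel parameters when the kernel matrix is positive definite and smooth in $\tau$, since the $a^i$ may be taken as the columns of its square root.

Introduce variables $e_i$ with $e_i\ge\pm(w^Ta^i+b-y_i)-\varepsilon$ and $e_i\ge0$. Then (15) takes the form of Section 3, with $x=(w,e,b)$, $E^Tx=w$, and $G$ the identity. Let $\lambda_i^\pm$ be the multipliers of the first two constraints, and put $\beta_i\triangleq\lambda_i^--\lambda_i^+$. Thus $w=\sum_i\beta_ia^i$ and $|\beta_i|\le C$.

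**Corollary 12.** Let $C>0$, $\varepsilon>0$, $a^i$ and $y_i$ be $C^3$ functions of $\tau\in I$. Then $w$ is of class $H^1$ on every compact subinterval of $I$. For almost every $\tau$ and every optimal coefficient vector $\beta$, the system
$$\begin{aligned}&\dot w=\sum_i(\dot\beta_ia^i+\beta_i\dot a^i),\qquad\sum_i\dot\beta_i=0,\\&\dot y_i-\dot w^Ta^i-w^T\dot a^i-\dot b=\operatorname{sign}(\beta_i)\,\dot\varepsilon&&\text{if }0<|\beta_i|<C,\\&\dot\beta_i=\beta_i\dot C/C&&\text{otherwise}\end{aligned}$$
has a solution $(\dot w,\dot b,\dot\beta)$. In every solution, $\dot w$ is the derivative of $w$.

**Proof.** Assumptions (A) and (i) are clear. The quadratic program always has a KKT pair, and all its multipliers lie in $[0,C]$. The optimal value is locally bounded in $\tau$. This bounds $w$ and $e$, and hence $b$, so (B) holds. Since $\varepsilon>0$, at most one of $\lambda_i^\pm$ is positive. Eliminating $\dot e$ and the multipliers of $e\ge0$ from (11) gives the displayed system. Now apply Theorems 9 and 11. □

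This is the system obtained by assuming that the partition of the data into free, bounded and inactive support vectors does not change. The corollary needs neither that assumption nor nonsingularity. Two data points suffice to show that Theorem 9 is sharp in both its conclusion and its smoothness hypothesis.

**Example 13.** Take $C=\varepsilon=1$ and the scalar data $(a^1,y_1)=(a,2+c)$ and $(a^2,y_2)=(0,0)$, where $0\le a\le1$ and $|c|\le1$. Minimizing over $b$ leaves
$$\tfrac12w^2+\max\{|aw-2-c|-2,\,0\}.$$
The minimizer satisfies $|w|\le a$, and in that range the second term equals $\max\{c-aw,0\}$. Hence, for $a>0$, the optimal $w$ is the projection of $c/a$ onto $[0,a]$.

Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function that equals $1$ on $[-\frac18,\frac18]$ and has support in $(-\frac14,\frac14)$. For $k\ge2$, put
$$\chi_k(\tau)\triangleq\chi(2^k\tau-1),\qquad a_k\triangleq e^{-k^3},\qquad c_k\triangleq e^{-k^2}.$$
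The $\chi_k$ have disjoint supports, and $a(\tau)\triangleq\sum_ka_k\chi_k(\tau)$ is $C^\infty$.

First let $c(\tau)\triangleq\sum_kc_k(\tau-2^{-k})\chi_k(\tau)$, which is also $C^\infty$. On an interval of length $a_k^2/c_k$ starting at $2^{-k}$, we have $\dot w=c_k/a_k$. Therefore
$$\int|\dot w|^r\,d\tau\ \ge\ c_k^{\,r-1}a_k^{\,2-r},$$
and the right side tends to infinity for every $r>2$. So the exponent $2$ cannot be increased, even for $C^\infty$ data.

Next let $c(\tau)\triangleq\sum_ka_k^2\chi_k(\tau)\sin(4^k\tau/a_k)$. The $k$th term has first derivative $O(4^ka_k)$ and second derivative $O(16^k)$. Hence $\dot c$ is Hölder continuous with every exponent below $1$. On the interval $|2^k\tau-1|\le\frac18$, we have $w=a_k\max\{\sin(4^k\tau/a_k),0\}$, whose variation there has order $2^k$. So $w$ has infinite variation near $0$. Thus $C^2$ dependence on $\tau$ cannot be replaced in Theorem 9 by $C^{1,\gamma}$ dependence for any $\gamma<1$. □

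## 5 A Nonconvex Extension

The estimate behind Theorem 9 has a local form that needs no convexity. Consider the program
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x,\tau)\qquad\text{subject to}\quad g(x,\tau)\le0,$$
where $f$ and $g:\mathbb R^{n+1}\to\mathbb R^m$ are $C^2$. Let $L\triangleq f+\lambda^Tg$. Suppose that $\bar x$ is a KKT point at $\tau=0$ satisfying the Mangasarian-Fromovitz constraint qualification. Its multiplier set $\Lambda$ is then nonempty, compact and convex. Write $H(\lambda)\triangleq\nabla^2_{xx}L(\bar x,\lambda,0)$ and $n^i\triangleq\nabla_xg_i(\bar x,0)$, and assume that
$$\text{for every }\lambda\in\Lambda,\quad H(\lambda)\text{ is positive definite on }\{d:\ d^Tn^i=0\text{ whenever }\lambda_i>0\}.\tag{16}$$
By Kojima's theorem [15], for each small $\tau$ there is a unique KKT point $x(\tau)$ near $\bar x$, and $x(\tau)\to\bar x$ as $\tau\to0$. Under these conditions, solution maps are Hölder continuous with exponent $1/2$ but need not be Lipschitz [12, 13, 20].

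**Theorem 14.** Under the Mangasarian-Fromovitz constraint qualification and (16), the path $x(\tau)$ is of class $H^1$ on a neighborhood of $0$.

**Proof.** For each $\lambda\in\Lambda$, condition (16) makes $H(\lambda)+\kappa\sum_i\lambda_in^i(n^i)^T$ positive definite for all large $\kappa$. By compactness, there are $\kappa,\gamma>0$ such that
$$H(\lambda)+\kappa\sum_i\lambda_i\,n^i(n^i)^T\ \succeq\ 2\gamma I\qquad\text{for all }\lambda\ge0\text{ near }\Lambda.\tag{17}$$
Choose a multiplier $\lambda(\tau)$ for $x(\tau)$. By the constraint qualification, its distance to $\Lambda$ tends to zero with $\tau$.

Let $(x,\lambda,\tau)$ and $(x',\lambda',\tau')$ be two of these triples, with slacks $s\triangleq-g(x,\tau)$ and $s'\triangleq-g(x',\tau')$. Put
$$d\triangleq x'-x,\qquad\delta\triangleq\tau'-\tau,\qquad\bar\lambda\triangleq\tfrac12(\lambda+\lambda'),\qquad\Theta(\tau)\triangleq\lambda(\tau)^T\partial_\tau g(x(\tau),\tau).$$
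Since $\Lambda$ is convex, $\bar\lambda$ is also near $\Lambda$. We evaluate
$$\Delta\triangleq L(x',\lambda,\tau)-L(x,\lambda,\tau)+L(x,\lambda',\tau')-L(x',\lambda',\tau')$$
in two ways as $\tau,\tau'\to0$. Stationarity and Taylor's formula give
$$\Delta=d^TH(\bar\lambda)d+o(\|d\|^2).$$
On the other hand, the four terms in $f$ sum to $O(|\delta|\,\|d\|)$. By complementarity, the terms in $g$ sum to $\lambda^Tg(x',\tau)+(\lambda')^Tg(x,\tau')$. Thus
$$\Delta=-\lambda^Ts'-(\lambda')^Ts+\delta\big(\Theta(\tau')-\Theta(\tau)\big)+O\big(|\delta|(|\delta|+\|d\|)\big).$$

Complementarity also gives $\lambda_is_i'+\lambda_i's_i=2\bar\lambda_i|s_i'-s_i|$. For small $\tau$ and $\tau'$, we have $|s_i'-s_i|\le1/\kappa$. Moreover, $s_i'-s_i=-d^Tn^i+o(\|d\|)+O(|\delta|)$. Hence
$$2|s_i'-s_i|\ \ge\ 2\kappa(s_i'-s_i)^2\ \ge\ \kappa\,(d^Tn^i)^2-o(\|d\|^2)-O(\delta^2).$$
Equating the two expressions for $\Delta$ and applying (17) to $\bar\lambda$, we obtain
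$$\gamma\|d\|^2\ \le\ \delta\big(\Theta(\tau')-\Theta(\tau)\big)+O\big(|\delta|(|\delta|+\|d\|)\big)$$
for all small $\tau$ and $\tau'$. By Young's inequality, there is a constant $c$ such that $\gamma\|d\|^2\le2\delta(\Theta(\tau')-\Theta(\tau))+c\delta^2$. Lemma 3, applied with the function $2\Theta(\tau)+c\tau$, completes the proof. □

**Closing remarks.** For general convex constraints, the exact first-order expansion of [18] is replaced by the integral formula (6). Theorems 4(b) and 7 show that neither a stronger regularity class nor a version valid at every parameter is possible in general. Two questions about the computation of the derivative are left open. We do not know whether Theorem 11(i) holds for constraints that are merely $C^2$. Nor do we know whether the semidefinite case admits a derivative formula under a smoothness assumption independent of the dimension and weaker than $C^\infty$.
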